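# Online Learning in Unknown Markov Games with Pooled Returns

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much feedback is needed to compete with the minimax value of an episodic Markov game when the opponent's actions are hidden. Existing algorithms have regret polynomial in the horizon $H$, and they read the return of every step. We show that this requirement can barely be relaxed. If the first and last returns are reported as a sum, while all states and all other returns are observed, then any algorithm can be forced into linear regret for $2^{\Omega(H)}$ episodes. We then treat every linear summary of the returns. Let $L$ be the longest gap between consecutive steps at which the summary determines the running total. With $A$ actions and a large number $K$ of episodes, the minimax regret is $\sqrt{A^LK}$, up to logarithms and factors polynomial in the size of the game. Finally, even when the opponents' actions are observed, one pooled pair forces regret exponential in the number of opponents.

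## 1 Introduction

Multi-agent reinforcement learning concerns players who learn to act in a shared environment, and Markov games (MGs) (Shapley, 1953) are its standard model. In the online setting we control one player, called *our player*, and the opponents behave arbitrarily. The game is *informed* if our player sees their actions, and *unknown* otherwise.

Tian et al. (2021) drew a line through online learning in unknown MGs. Competing with the best policy in hindsight takes exponentially many episodes in the horizon. Competing with the *minimax value* takes polynomially many, regardless of how many actions the opponents have. Later work improved their $\tilde{\mathcal O}(K^{2/3})$ regret to $\tilde{\mathcal O}(\sqrt K)$ (Liu et al., 2026b).

These guarantees do without the opponents' actions, but they use the return of each individual step. Returns often arrive *pooled*: an account is settled periodically, or a deposit is netted against a final payment. In Markov decision processes (MDPs) pooling has only a polynomial cost. The episode's total return is enough (Efroni et al., 2021), even with adversarial rewards (Cohen et al., 2021). This suggests the following question.

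> **Q1.** *Which summaries of the returns suffice to learn in unknown MGs?*

To see the difficulty, note that the opponent can know a return that our player has not seen. By choosing later states according to that return, it can make a bad state look like a good one.

The second attraction of the existing bounds is that they do not grow with the number of opponents. We therefore also ask a question about the easier, informed setting.

> **Q2.** *With pooled returns, can the regret remain independent of the opponents' action space?*

**Contributions.** We answer Q1 for all linear summaries, and we answer Q2 negatively. Call a step a *checkpoint* if the feedback determines the sum of the returns up to that step. Let $L$ be the longest gap between consecutive checkpoints.

- For every linear summary and all large $K$, the minimax regret lies between $\Omega(\sqrt{A^{L-1}K})$ and $\tilde{\mathcal O}(H^{5/2}S\sqrt{A^{L+1}K})$, provided there are $S\ge 2L^2A$ states per step (Theorems 1 and 3). Up to polynomial factors, measurements beyond the checkpoint totals are of no help.
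- Pooling just $r_1$ with $r_H$ forces regret $\Omega(\min\{K,\sqrt{2^{\Omega(H)}K}\})$ (Theorem 2). This holds with two actions, deterministic returns and known deterministic transitions.
- With the same pooled pair, observing the opponents makes the problem polynomial in the size of their joint action space. Polynomial dependence on that size is unavoidable (Section 5).

Our lower bounds reuse the randomly masked combination lock of Tian et al. (2021). Their lock is hard only against the best policy in hindsight. To make it hard against the minimax value, the key must secure its payoff against *every* opponent, and the penalties for wrong digits must still be undetectable. Achieving both is the main new step.

### 1.1 Related work

**Online MGs.** Xie et al. (2020) obtain $\sqrt K$ regret in informed MGs. For unknown MGs, Liu et al. (2026a) strengthen the benchmark of Tian et al. (2021), and Liu et al. (2026b) reach the $\sqrt K$ rate. Appel and Kosoy (2025) obtain this rate for robust MDPs. All of these works use per-step returns.

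**Lower bounds in MGs.** The exponential bounds of Tian et al. (2021) and Liu et al. (2022b) concern the best policy in hindsight. The closest result to ours is that of Liu et al. (2022a), who prove an exponential bound against the max-min value in *partially observable* games. In our games every state is observed.

**Pooled rewards.** Besides the works above, Lancewicki and Mansour (2025) study adversarial MDPs in which only the total loss is seen. Du et al. (2025) reveal the sum over each of several equal segments of an episode, and find that the segment length hardly matters in MDPs. In unknown MGs it enters the exponent. Chen et al. (2025) separate total from per-step feedback exponentially under function approximation, whereas our games are tabular. Ablin and Cohen (2025) do without payoffs altogether in symmetric games.

## 2 Background and problem setup

### 2.1 Markov games: setup and notation

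**Model.** Let $[H]=\{1,\dots,H\}$. A two-player zero-sum MG has $H$ steps and at most $S$ states per step. Its action sets $\mathcal A$ and $\mathcal B$ have sizes $A\ge2$ and $B$. At step $h$ both players see $s_h$ and simultaneously choose $a_h$ and $b_h$. A return $r_h\in[0,1]$ and the next state are then drawn as
$$(r_h,s_{h+1})\sim\mathbb P_h(\cdot\mid s_h,a_h,b_h).$$
The model of Tian et al. (2021) is the case of *deterministic returns* $r_h=r_h(s_h,a_h,b_h)$.

**Value functions.** Let $V_h^{\mu,\nu}(s)$ be the expected sum of returns from state $s$ at step $h$ under policies $\mu$ and $\nu$. The minimax value is $V_h^*(s)=\max_\mu\min_\nu V_h^{\mu,\nu}(s)$. There is a Markov policy $\mu^*$ such that, for all $h$, $s$ and $b$,
$$\mathbb E_{a\sim\mu_h^*(\cdot\mid s)}\bigl[r_h+V^*_{h+1}(s_{h+1})\mid s,b\bigr]\ge V_h^*(s).\tag{2.1}$$

**Interaction protocol.** Before episode $k$, the opponent chooses an initial state $s_1^k$ and a Markov policy $\nu^k$. It knows the game, our algorithm and all past episodes, but not our private randomness. Our policy $\mu^k$ may depend on the history within the episode. The regret is
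$$\mathrm{Regret}(K)=\sum_{k=1}^K\bigl(V_1^*(s_1^k)-V_1^{\mu^k,\nu^k}(s_1^k)\bigr).$$

### 2.2 Problem setup

Fix a known matrix $W$ with $H$ columns. Our player observes the states, its own actions and $Wr$, where $r=(r_1,\dots,r_H)$.

A step $h\in\{0,\dots,H\}$ is a *checkpoint* if the indicator vector of $[h]$ lies in the row space of $W$. We assume that $H$ is a checkpoint. Otherwise some $v\in\ker W$ has a nonzero sum. Two paths with returns $\frac12\mathbf 1\pm\delta v$ are then indistinguishable, and the regret is linear even in MDPs.

Write the checkpoints as $0=h_0<\dots<h_J=H$. The $j$th *block* is $\{h_{j-1}+1,\dots,h_j\}$. Its length is $L_j$, and $L=\max_jL_j$. For $L\ge2$ define
$$\kappa=\max_{t\text{ not a checkpoint}}\ \min\Bigl\{\|v\|_1:\ Wv=0,\ \sum_{h\le t}v_h=1\Bigr\}.$$
This number is finite, because the row space is the orthogonal complement of the kernel. If $W$ reports the sums over the groups of a partition of $[H]$, then $\kappa=2$. The table gives some examples, with $H$ even.

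| Observed returns | $L$ |
|---|---|
| $r_1,\ r_2,\ \dots,\ r_H$ | $1$ |
| $r_1+r_2,\ r_3+r_4,\ \dots,\ r_{H-1}+r_H$ | $2$ |
| $r_1+r_3,\ r_2+r_5,\ r_4+r_7,\ \dots,\ r_{H-2}+r_H$ | $H$ |
| $r_1+r_H,\ r_2,\ r_3,\ \dots,\ r_{H-1}$ | $H$ |
| $r_1+\dots+r_H$ | $H$ |

## 3 Statistical hardness of learning from pooled returns

In this section we show that every long gap between checkpoints can hide a combination lock.

**Theorem 1 (Hardness for every linear summary).** *Let $W$ have $L\ge2$. There is a family of MGs with common known transitions, $S\le2L^2A$ and $B=\mathcal O(L^2A^3)$, such that the following holds. For any $K$ and any algorithm, some game in the family and some oblivious opponent force*
$$\mathbb E[\mathrm{Regret}(K)]\ge\frac1{128}\min\Bigl\{\frac K{\kappa L^2},\ \sqrt{A^{L-1}K}\Bigr\}.$$

Theorem 1 uses random returns that are correlated with the next state. For a single pooled pair we can stay within the model of Tian et al. (2021) and force constant regret per episode.

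**Theorem 2 (Hardness for one pooled pair).** *Let $H\ge8$, and let our player observe $r_2,\dots,r_{H-1}$ and $r_1+r_H$. There is a family of MGs with deterministic returns, common known deterministic transitions, $S\le4H$, $A=2$ and $B=\mathcal O(H^3)$, such that the following holds. For any $K$ and any algorithm, some game in the family and some oblivious opponent force*
$$\mathbb E[\mathrm{Regret}(K)]\ge\frac1{128}\min\Bigl\{K,\ \sqrt{e^{(H-2)/8}K}\Bigr\}.$$

We outline the proof of Theorem 2 here and that of Theorem 1 in Section 6. Appendix A contains both proofs in full.

At steps $2,\dots,H-1$ our player should enter a secret key $x$. Let $d_i=\mathbb I(a_i\ne x_i)$. At step $i$ the opponent may issue a *voucher*. This is a visible state that records $(i,a_i)$ and deducts $d_i/2$ from the last return. A player who knows $x$ never pays. If $r_H$ were observed, each voucher would reveal a digit of $x$.

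Step 1, however, is a round of matching pennies, which pays $\xi/2$ for a fair bit $\xi$. The opponent picks a random $i$ and issues the voucher exactly when $\xi=d_i$. The voucher then appears with probability $1/2$ whether or not the digit is right. Its cost also cancels against $\xi/2$ in the pooled return. Episodes with a voucher therefore reveal nothing.

The loss shows up in the episodes *without* a voucher, where $\xi=1-d_i$. These episodes do not display $i$, so they reveal only the number of mistakes. The opponent now refunds every mistake beyond roughly the first $H/4$. All guesses that are far from the key then look exactly alike.

**Classes of policies.** Both theorems allow our player to use history-dependent policies. They also allow feedback within the episode: before step $h$, our player may see every linear function of $r_1,\dots,r_{h-1}$ that $Wr$ determines. The opponent only draws an i.i.d. action sequence for each episode.

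**Remark 1.** The total return is a function of the feedback in Theorem 2. The bound therefore applies to every method that learns from whole-episode returns, even if it is run where finer feedback is available.

## 4 The checkpoint sampling algorithm

In this section we show that the checkpoint totals suffice to match Theorem 1.

**The algorithm.** We first give a strategy for a known prior over games and opponents. The minimax theorem then yields an algorithm that needs no prior. We make no claim of computational efficiency.

A *certificate* $\theta=(\mu^\theta,V^\theta)$ is a discretized version of $(\mu^*,V^*)$. In each episode our player does the following.

1. It computes the posterior distribution $\rho$ of the true certificate.
2. Block by block, it forms the posterior-average dynamics given the block's first state.
3. It computes the probability $q_j(\theta,s)$ that $\theta$ is drawn from $\rho$ and that $\mu^\theta$ starts block $j$ at $s$ under those dynamics.
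4. When block $j$ starts at $s$, it draws a fresh $\theta$ with probability proportional to $q_j(\theta,s)$, and follows $\mu^\theta$ until the next checkpoint.

**Intuition behind resampling.** A certificate makes one promise for each block and starting state, and the block total is enough to test that promise. Resampling erases the influence of earlier blocks on the policy in use. Our player then pays for $A^L$ action sequences, rather than $A^H$.

**Theorem 3 (Regret bound).** *Let $\iota=\log(2HAK)$. For every $W$ there is an algorithm that uses only the states, its own actions and the block totals, and that satisfies*
$$\mathbb E[\mathrm{Regret}(K)]=\mathcal O\bigl(JH^{3/2}S\sqrt{A^{L+1}K\iota}\bigr)$$
*in every unknown MG against every opponent.*

The proof is in Appendix B. For $S\ge2L^2A$ and $K\ge\kappa^2L^4A^{L-1}$, Theorems 1 and 3 differ by a factor $\mathcal O(H^{5/2}SA\sqrt\iota)$. For partitions, together with the trivial bound $HK$, they show that the minimax regret is $\min\{K,\sqrt{A^LK}\}$ for *all* $K$, up to a factor polynomial in $H$, $S$, $A$ and $\iota$. With two actions, a family of partitions thus admits polynomial sample complexity if and only if $L=\mathcal O(\log H)$.

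**Comparison with earlier algorithms.** The analysis uses the information ratio of Russo and Van Roy (2016) and minimax duality as in Bubeck et al. (2015). It also uses a Hellinger comparison of the kind found in Foster et al. (2021). State-dependent mixing of candidate value functions appears in Liu et al. (2026b). Their result covers $L=1$, and we claim no improvement in that case.

## 5 Multi-player general-sum games

Now let our player be one of $m$ players. Following Tian et al. (2021), we treat the others as a single opponent and compete with the minimax value of our own return. If each of them has two actions, then $B=2^{m-1}$. With per-step returns the regret need not depend on $m$. One pooled pair changes this, even when all actions are observed.

**Corollary 4 (Hardness in informed multi-player MGs).** *Take the feedback of Theorem 2, and in addition reveal all actions. For any $m\ge2$, any $K$ and any algorithm, there is a deterministic $m$-player MG, with $S\le4H$ and two actions per player, in which the opponents can force*
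$$\mathbb E[\mathrm{Regret}(K)]\ge\frac1{128}\min\bigl\{K,\ 2^{m-1},\ e^{(H-2)/8}\bigr\}.$$

Here the transitions are not known in advance. Conversely, with deterministic returns, standard optimism gives regret $\tilde{\mathcal O}(H^2S\sqrt{ABK}+H^2SAB)$ in informed MGs from the total return alone (Appendix C). Since $B=\mathcal O(H^3)$ in Theorem 2, one pooled pair separates the sample complexities of informed and unknown tabular MGs exponentially.

## 6 Proof sketch of Theorem 1

For general $W$, the cost of a mistake cannot be moved to the end of its block in one jump. We move it one step at a time.

Let a longest block end at step $\ell$, and let $t$ be an earlier step of that block. Since $t$ is not a checkpoint, there are two unit payment schedules with $W\alpha^t=W\beta^t$. The schedule $\alpha^t$ is complete by step $t$, and $\beta^t$ starts after step $t$. We also set $\alpha^\ell=\beta^\ell=\mathbf e_\ell$, the $\ell$th unit vector.

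For each digit $i$, the opponent has programs $(i,i-1),(i,i),\dots,(i,\ell)$. The first produces no loss. Program $(i,t)$ with $t\ge i$ runs a fair lottery, whose outcome with probability $1/2$ is a small loss along $\alpha^t$. On these outcomes the programs issue vouchers as follows.

| | voucher $(i,t)$ is issued by | program left over |
|---|---|---|
| digit $i$ right | $(i,t)$ | $(i,i-1)$, with no loss |
| digit $i$ wrong | $(i,t-1)$ | $(i,\ell)$, with a loss at step $\ell$ |

A voucher has no effect if the digit is right. If the digit is wrong, voucher $(i,i)$ charges $\beta^i$, and each later voucher pays $\beta^{t-1}-\beta^t$. These later payments sum to zero, so they cannot lower the minimax value. They make every voucher look the same in the two rows.

Only the leftover program distinguishes the rows. Its effect is a loss at step $\ell$, *whatever $i$ is*. The opponent refunds this loss for all mistakes but the first. All wrong keys then look the same, and our player faces a bandit with $A^{L-1}$ arms.

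## 7 Conclusion and future work

We have determined how far the return feedback in unknown MGs can be linearly compressed. Up to polynomial factors, the answer depends only on how often the running total can be read. Two questions remain.

**Few states.** Our vouchers name a digit, so the number of states grows with $L$. We do not know the exact rate for one pooled pair when $S$ is constant.

**Efficient algorithms.** Theorem 3 is an existence result. It would be useful to attain its bound in time polynomial in $H$, $S$, $A^L$ and $K$.

## Appendix A. Proof of the lower bounds

### A.1 Two tools

An *environment* is a game together with a distribution from which the opponent's policy is drawn afresh in each episode. An *observation* $o=(a,s,y)$ consists of our action sequence, the state sequence and $y=Wr$. In the environments below it takes finitely many values.

The *likelihood* $F(o)$ is the probability of $(s,y)$ when the fixed sequence $a$ is played. For a policy $\mu$, let $\mu(o)$ be the product of the probabilities it gives to $a_1,\dots,a_H$. This is well defined, because $o$ determines everything that $\mu$ sees during the episode. Summing over the hidden variables shows that $o$ has probability $\mu(o)F(o)$.

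The first tool is the usual bandit argument (Auer et al., 2002) in the form we need.

**Lemma 1.** *Let $x$ range over a finite set, let $N\ge2$, and let $0<\varepsilon\le\frac1{16}\min\{1,\sqrt{N/K}\}$. Let $w_x(a)\in[0,1]$ have average over $x$ at most $1/N$ for each $a$. Let $F^+$ and $F^-$ be likelihoods such that, for every policy $\mu$, the function $w_x$ has the same mean $u_x(\mu)$ under both. Suppose that environment $x$ satisfies the following, where $F_0$ and $\bar v$ do not depend on $x$.*

1. *Its likelihood is $F_x=F_0+\varepsilon w_x(F^+-F^-)$, and $F_0\ge(F^++F^-)/8$.*
2. *The expected total return of each policy $\mu$ is $\bar v-\frac\varepsilon2(1-u_x(\mu))$.*

*Then, for uniformly random $x$, any algorithm has expected return at most $K\bar v-\varepsilon K/8$ over $K$ episodes.*

*Proof.* The function $P_0=\mu F_0$ is a probability distribution, since $\sum_o\mu w_x(F^+-F^-)=0$. Let $P_x=\mu F_x$. As $\varepsilon\le1/16$, we have $P_x\ge P_0/2$. Therefore
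$$\mathrm{KL}(P_0\|P_x)\le\sum_o\frac{(P_0-P_x)^2}{P_x}\le16\varepsilon^2\sum_o\mu w_x(F^++F^-)=32\varepsilon^2u_x(\mu).$$
By the chain rule, the divergence between the $K$-episode laws has average over $x$ at most $32\varepsilon^2K/N\le1/8$. By Pinsker's and Jensen's inequalities, the average total variation distance is at most $1/4$.

Under $F_0$, the quantity $\frac1K\sum_ku_x(\mu^k)\in[0,1]$ has average over $x$ at most $1/N$. Its expectation under $F_x$ thus has average at most $1/N+1/4\le3/4$. Condition 2 finishes the proof. ∎

The second tool hides the opponent's memory in the visible state, by the masking device of Tian et al. (2021).

Fix a set $D$ of steps and a key $x\in\mathcal A^D$. A *mistake* is a step $i\in D$ with $d_i:=\mathbb I(a_i\ne x_i)=1$.

A *program* has a memory in $\mathbb Z_M$, initially $0$. At step $h$ it reads its memory, the action $a_h$ and one digit of the key. The index of that digit depends only on the program and on $h$. The program then produces, possibly at random, a real *output* and either a new memory or a *voucher*.

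Given a finite list of programs, we build a game as follows.

- The states are the elements of $\mathbb Z_M$, called *ordinary*, and the vouchers, which are absorbing. The initial state is $0$.
- An opponent action is a tuple $(\tau,g,p,p')$, where $\tau$ is a program, $g\in\mathcal A$ and $p,p'\in\mathbb Z_M$.
- In an ordinary state $s$, this action runs step $h$ of $\tau$ with memory $s-p$, using $g$ in place of the key digit. The next state is the voucher if one is issued. Otherwise it is the new memory plus $p'$.
- The return is the sum of a fixed baseline, the program's output, and the payment of any voucher issued at or before this step. No program runs in a voucher state.

Only the voucher payments will depend on $x$, so the transitions are common to all keys.

To *run* $\tau$, the opponent sets $p_1=0$ and draws $p_2,\dots,p_{H+1}$ independently and uniformly from $\mathbb Z_M$. At step $h$ it plays $(\tau,g_h,p_h,p_{h+1})$, where $g_h$ is the true digit that $\tau$ reads.

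**Lemma 2.** *When the opponent runs $\tau$, the program is executed correctly. For every fixed action sequence, the ordinary states after $s_1$ are independent and uniform, conditionally on the program's execution.*

*Proof.* By induction, an ordinary state $s_h$ equals the program's memory plus $p_h$. For fixed actions, the execution does not depend on the $p_h$. ∎

### A.2 Proof of Theorem 2

Let $n=H-2$, $D=\{2,\dots,H-1\}$, $\mathcal A=\{0,1\}$ and $T=\lceil n/4\rceil$.

**The games.** The baseline is $1/2$ at step $H$ and $0$ elsewhere. Voucher $(i,a)$ pays $-\frac12\mathbb I(a\ne x_i)$ at step $H$. For $i\in D$ and $c\in\{0,1\}$, program $(i,c)$ acts as follows, with all other outputs zero.

- At step 1 it stores $\xi=\mathbb I(a_1=c)$ and outputs $\xi/2$.
- It counts the mistakes up to and including step $i$. At step $i$ it issues voucher $(i,a_i)$ if $\xi=d_i$.
- If it reaches step $H$ with $\xi=0$ and a count above $T$, it outputs a *refund* of $1/2$.

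Two idle programs, one for each $c$, perform only the first item. All returns are deterministic and lie in $[0,1]$. We have $M=2n+2$, $S=4n+2$ and $B=\mathcal O(H^3)$.

Playing uniformly at step 1 and then entering $x$ earns at least $3/4$ in expectation against every opponent. Hence $V_1^*\ge\bar v:=3/4$.

**The opponent.** Let $N=e^{n/8}\ge2$, $\varepsilon=\frac1{16}\min\{1,\sqrt{N/K}\}$ and $\lambda=\varepsilon/T$. The opponent runs each program $(i,c)$ with probability $\lambda$. This uses probability $2n\lambda\le8\varepsilon\le1/2$. The idle programs share the rest equally.

**The likelihood.** Let $F^+$ and $F^-$ have uniform ordinary states, zero returns on $D$, and $r_1+r_H$ equal to $1$ and $1/2$, respectively. They look the same until the episode ends.

Fix an action sequence with $\Delta$ mistakes, and apply Lemma 2. The idle programs contribute $(\frac12-n\lambda)(F^++F^-)$.

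For each $i$, exactly one value of $c$ gives $\xi=d_i$. That program shows voucher $(i,a_i)$, and
$$r_1+r_H=\xi/2+(1-d_i)/2=1/2.$$
Its contribution does not depend on $x$.

The other value of $c$ gives $\xi=1-d_i$ and no voucher. It contributes $\lambda F^-$ if $i$ is among the first $T$ mistakes, and $\lambda F^+$ otherwise.

Set $w_x=(1-\Delta/T)_+$, so that $\lambda\min\{\Delta,T\}=\varepsilon(1-w_x)$. These last contributions then add up to
$$(n\lambda-\varepsilon)F^++\varepsilon F^-+\varepsilon w_x(F^+-F^-).$$
Since $n\lambda\ge\varepsilon$, condition 1 of Lemma 1 holds. By Hoeffding's inequality, the average of $w_x$ is at most $\Pr[\mathrm{Bin}(n,\frac12)<n/4]\le1/N$.

**The return.** For any policy, $\mathbb E r_1=1/4$. Until a voucher appears, our player's view is distributed as under $F^+$, independently of $\xi$. Write $\Pr^+$ for probabilities under $F^+$.

A mistake at $i$ is charged with probability $\lambda\Pr^+[d_i=1]$. It is refunded with probability $\lambda\Pr^+[i\text{ is a mistake after the first }T]$. The expected total is therefore
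$$\tfrac34-\tfrac\lambda2\,\mathbb E^+\min\{\Delta,T\}=\bar v-\tfrac\varepsilon2(1-u_x(\mu)).$$
Lemma 1 now gives expected regret at least $\varepsilon K/8$ for some $x$. ∎

### A.3 Proof of Theorem 1

Let a longest block end at step $\ell$, and let $D$ consist of its other $n=L-1$ steps. Set $\gamma=1/(8\kappa)$.

**Payment schedules.** For $t\in D$, choose $v^t\in\ker W$ with $\sum_{h\le t}v_h^t=1$ and $\|v^t\|_1\le\kappa$. Its entries sum to zero because $H$ is a checkpoint. In particular, $\kappa\ge2$. Define
$$\alpha_h^t=v_h^t\,\mathbb I(h\le t),\qquad\beta_h^t=-v_h^t\,\mathbb I(h>t),\qquad\alpha^\ell=\beta^\ell=\mathbf e_\ell.$$
Each of these vectors sums to $1$ and has $\ell_1$ norm at most $\kappa$.

For $i\in D$, put $\alpha^{i,t}=\alpha^t$ and $\beta^{i,t}=\beta^t$ when $i\le t\le\ell$. Put $\alpha^{i,i-1}=\beta^{i,i-1}=0$. In all cases,
$$W\alpha^{i,t}=W\beta^{i,t}.\tag{A.1}$$

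**Vouchers.** The baseline is $1/2$ at every step, and we write $r=\frac12\mathbf 1+z$. There is a voucher $(i,t,a)$ for each $i\in D$, $i\le t\le\ell$ and $a\in\mathcal A$. It is only ever issued at step $t$, and its vector of payments is
$$\gamma\,\mathbb I(a\ne x_i)\,(\beta^{i,t-1}-\beta^{i,t}).\tag{A.2}$$
This vector is supported on the steps $h\ge t$. Its sum is $-\gamma\mathbb I(a\ne x_i)$ if $t=i$, and $0$ if $t>i$.

**Lotteries.** The lottery for a vector $\alpha\ne0$ starts *alive*. Let $\omega_h=2^{-|\alpha_h|/\|\alpha\|_1}$. If it is alive at step $h$, it does one of two things.

- With probability $\omega_h$, it outputs $-\gamma\alpha_h$ and stays alive.
- Otherwise it outputs $\gamma\alpha_h\omega_h/(1-\omega_h)$ and dies.

Once dead, it outputs $0$. Every output has conditional mean zero. Since $2^u-1\ge u\ln2$, every output has magnitude at most $\gamma\|\alpha\|_1/\ln2$. The lottery survives with probability $\prod_h\omega_h=1/2$, and its output vector is then $-\gamma\alpha$.

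The lottery for $\alpha=0$ always survives and outputs $0$.

**Programs.** For $i\in D$ and $i-1\le t\le\ell$, program $(i,t)$ runs the lottery for $\alpha^{i,t}$. Survival is decided by the end of step $t$. If the lottery dies, the program does nothing else. If it survives, there are four cases.

1. If $d_i=0$ and $t\ge i$, it issues $(i,t,a_i)$ at step $t$.
2. If $d_i=1$ and $t<\ell$, it issues $(i,t+1,a_i)$ at step $t+1$.
3. If $d_i=0$ and $t=i-1$, it does nothing.
4. If $d_i=1$ and $t=\ell$, it issues no voucher and replaces its output $-\gamma$ at step $\ell$. If $i$ is the first mistake, the new output is $-1/2$ with probability $2\gamma$ and $0$ otherwise. If $i$ is a later mistake, the new output is $0$, which we call a *refund*.

One further *noise* program outputs $-\frac12$, $0$ or $\frac12$ at step $\ell$, with probabilities $\frac14$, $\frac12$ and $\frac14$. It does nothing else.

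Program $(i,t)$ stores $a_i$, whether the lottery is alive, and whether a mistake preceded $i$. It reads $x_h$ at the steps $h<i$ of $D$, and $x_i$ at all other steps. Thus $M=4A$.

There are $n(n+5)/2\le L^2$ programs $(i,t)$ and at most $L^2A$ vouchers. Hence $S\le2L^2A$ and $B=\mathcal O(L^2A^3)$.

Lottery outputs and voucher payments each have magnitude at most $1/4$. The outputs $\pm\frac12$ never occur together with a voucher. All returns therefore lie in $[0,1]$.

**The value.** Let our player enter $x$, and let the opponent act arbitrarily, possibly switching programs or supplying false digits and masks. For every memory and supplied digit, the output at each step has nonnegative conditional mean. A voucher with $t=i$ is labeled with the current action $x_i$, so it pays nothing. The payments of any other voucher sum to zero. Hence $V_1^*\ge\bar v:=H/2$.

**The opponent.** Let
$$N=A^n,\qquad\varepsilon=\frac1{16}\min\Bigl\{\frac1{\kappa L^2},\sqrt{\frac NK}\Bigr\},\qquad\lambda=\frac\varepsilon{2\gamma}\le\frac1{4L^2}.$$
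The opponent runs each program $(i,i-1)$ with probability $\lambda$, and each other program $(i,t)$ with probability $2\lambda$. The noise program gets the remaining probability, which is at least $1/2$. Each program $(i,t)$ is thus chosen *and survives* with probability exactly $\lambda$.

**The likelihood.** Let $F^+$ and $F^-$ have uniform ordinary states, with $z=0$ and $z=-\mathbf e_\ell/2$, respectively. Let $w_x=\mathbb I(a_D=x)$, whose average over $x$ is $1/N$. The two environments agree before step $\ell$, so $w_x$ has the same mean under both.

Fix an action sequence and apply Lemma 2. The noise program and the dead lotteries contribute terms that do not depend on $x$. The noise term is at least $(F^++F^-)/8$.

Next consider voucher $(i,t,a_i)$. If $d_i=0$, it is issued by program $(i,t)$, and $z=-\gamma\alpha^{i,t}$. If $d_i=1$, it is issued by program $(i,t-1)$, and by (A.2),
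$$z=-\gamma\alpha^{i,t-1}+\gamma(\beta^{i,t-1}-\beta^{i,t}).$$
In both cases it is issued at step $t$ with probability $\lambda$, and (A.1) gives $Wz=-\gamma W\alpha^{i,t}$. Its contribution therefore does not depend on $x$.

Cases 3 and 4 remain, and exactly one of them occurs for each $i$. The contribution is $(\lambda-\varepsilon)F^++\varepsilon F^-$ if $i$ is the first mistake, and $\lambda F^+$ otherwise. The sum over $i$ is
$$(n\lambda-\varepsilon)F^++\varepsilon F^-+\varepsilon w_x(F^+-F^-).$$
Since $\lambda\ge\varepsilon$, condition 1 of Lemma 1 holds.

**The return.** For any policy, only two effects contribute to $\mathbb E\sum_hz_h$. Program $(i,i-1)$ charges $\gamma$ if $i$ is a mistake. Program $(i,\ell)$, when it survives, refunds $\gamma$ if $i$ is a mistake other than the first. Both programs look like $F^+$ until $a_i$ has been chosen. Hence
$$\mathbb E\sum_hz_h=-\gamma\lambda\sum_{i\in D}{\Pr}^+[i\text{ is the first mistake}]=-\frac\varepsilon2(1-u_x(\mu)).$$
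This is condition 2. Lemma 1 gives expected regret at least $\varepsilon K/8$ for some $x$. ∎

### A.4 Proof of Corollary 4

Let $K_0=\min\{K,2^{m-1}\}$. Draw a uniform key $x$. Then draw action sequences $b^1,\dots,b^{K_0}$ independently from the opponent of Section A.2, tuned to $K_0$ episodes.

Number the opponents' joint actions $1,\dots,2^{m-1}$. Define a game in which joint action $k\le K_0$ has the effect of $b_h^k$ at step $h$. Any remaining joint actions copy action 1. This restricts the original opponent, so the minimax value is still at least $3/4$.

In episode $k\le K_0$ the opponents play $k$ at every step. These actions reveal nothing. Averaged over the random game, the first $K_0$ episodes are thus distributed exactly as in Section A.2. With $N=e^{(H-2)/8}$, their expected regret is at least
$$\tfrac1{128}\min\{K_0,\sqrt{NK_0}\}\ge\tfrac1{128}\min\{K_0,N\}.$$
Afterwards the opponents jointly play a minimax policy, so the later episodes have nonnegative regret. Some realization of the game attains the average. ∎

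## Appendix B. Proof for the checkpoint sampling algorithm

### B.1 Reduction to a Bayesian problem

Replace each block total $Y_j\in[0,L_j]$ by an independent random rounding $\hat Y_j\in\{0,L_j\}$ with mean $Y_j$. Our player now has finitely many observations, and hence finitely many deterministic $K$-episode strategies.

Each pair of a game and an opponent defines a bounded vector of expected regrets, indexed by these strategies. Apply the minimax theorem to the closed convex hull of these vectors. It then suffices to bound the Bayesian regret for every finitely supported prior on such pairs.

To form the certificate of a game, round $V^*$ down to multiples of $1/K$. Round each $\mu_h^*(\cdot\mid s)$ to a distribution whose entries are multiples of $1/(AH^2K)$, with $\ell_1$ error at most $1/(H^2K)$. The set $\Theta$ of certificates satisfies $\log|\Theta|=\mathcal O(HSA\iota)$.

Suppose a block starts at $s$ and ends at $s'$. We drop the step indices of $V$. Iterating (2.1), and paying $1/K$ for each of the two roundings, gives
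$$\mathbb E_{\mu^\theta,\nu}\bigl[\hat Y_j+V^\theta(s')\mid s\bigr]\ge V^\theta(s)-2/K\quad\text{for every Markov }\nu.\tag{B.1}$$

### B.2 Proof of Theorem 3

Fix an episode $k$. Condition throughout on the past observations and on $s_1^k$. Let $\rho$ be the law of the true certificate $\theta$.

**Block likelihoods.** Let $\sigma_j$ be the first state of block $j$. Let $\zeta_j$ record our actions in the block, the states they lead to, and $\hat Y_j$.

Given the game, $\nu^k$ and $\sigma_j=s$, a Markov policy $\mu$ produces the record $\zeta$ with probability $\mu(\zeta\mid s)f_j(\zeta\mid s)$. Here $\mu(\zeta\mid s)$ is the product of the action probabilities, and $f_j$ does not depend on $\mu$. For each action sequence, $f_j$ sums to one over the rest of the record. Therefore
$$\sum_\zeta f_j(\zeta\mid s)=A^{L_j}\le A^L.\tag{B.2}$$

**The policy.** Set $q_1(\theta,s)=\rho(\theta)\mathbb I(s=s_1^k)$. Once $q_1,\dots,q_j$ are defined, the sampling rule of Section 4 determines the joint law of the game, $\nu^k$ and $\sigma_j$. Define
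$$\bar f_j(\zeta\mid s)=\mathbb E[f_j(\zeta\mid s)\mid\sigma_j=s],$$
$$q_{j+1}(\theta,s')=\sum_s\ \sum_{\zeta\text{ ending at }s'}q_j(\theta,s)\,\mu^\theta(\zeta\mid s)\,\bar f_j(\zeta\mid s).$$
Let $p_j(s)=\Pr[\sigma_j=s]$ and $\pi_j(\zeta\mid s)=\sum_\theta q_j(\theta\mid s)\mu^\theta(\zeta\mid s)$.

Given $\sigma_j$, the sampled certificate is independent of the game and of $\nu^k$. Thus $(\sigma_j,\zeta_j)$ has law $p_j\pi_j\bar f_j$. Induction on $j$ gives
$$\sum_sq_j(\theta,s)=\rho(\theta),\qquad\sum_\theta q_j(\theta,s)=p_j(s).\tag{B.3}$$

**Regret decomposition.** Let $g^\theta(\zeta)=\hat Y_j+V^\theta(s')\in[0,H]$, and set
$$R_j=\sum_{\theta,s}q_j(\theta,s)\Bigl(V^\theta(s)-\sum_\zeta\mu^\theta(\zeta\mid s)\bar f_j(\zeta\mid s)g^\theta(\zeta)\Bigr).$$
The value terms telescope over $j$. By (B.3), the remaining terms give the expected total return. The expected regret of the episode is therefore at most $1/K+\sum_jR_j$.

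Fix $j$ and drop it from the notation. Let $f^\theta(\cdot\mid s)=\mathbb E[f(\cdot\mid s)\mid\theta,\sigma=s]$. If the conditioning event has probability zero, condition on $\theta$ alone. In either case $f^\theta$ is a mixture of likelihoods that satisfy (B.1), so it satisfies (B.1) too.

Both $\mu^\theta f^\theta$ and $\mu^\theta\bar f$ are probability distributions over $\zeta$. Bounding the difference of their means by total variation gives
$$R-\frac2K\le H\sum_{\theta,s,\zeta}q\,\mu^\theta(\bar f-f^\theta)_+\le2H\sum_{\theta,s,\zeta}q\,\mu^\theta\sqrt{\bar f}\,\Bigl|\sqrt{\bar f}-\sqrt{f^\theta}\Bigr|\le2H\sqrt{C_1C_2}.$$
The last step is the Cauchy–Schwarz inequality, with $0/0=0$ and
$$C_1=\sum_{\theta,s,\zeta}\frac{(q\mu^\theta)^2\bar f}{\rho\,p\,\pi},\qquad C_2=\sum_{\theta,s,\zeta}\rho\,p\,\pi\Bigl(\sqrt{\bar f}-\sqrt{f^\theta}\Bigr)^2.$$

**Bounding $C_1$.** By (B.3), $q\mu^\theta\le\rho$ and $\sum_\theta q\mu^\theta=p\pi$. Together with (B.2), this gives $C_1\le\sum_{s,\zeta}\bar f\le SA^L$.

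**Bounding $C_2$.** Let $p^\theta(s)=\Pr[\sigma=s\mid\theta]$. Given $\theta$, the pair $(\sigma,\zeta)$ has law $p^\theta\pi f^\theta$. By the triangle inequality,
$$\Bigl\|\sqrt{p\pi\bar f}-\sqrt{p\pi f^\theta}\Bigr\|_2\le\Bigl\|\sqrt{p\pi\bar f}-\sqrt{p^\theta\pi f^\theta}\Bigr\|_2+\Bigl\|\sqrt{p^\theta}-\sqrt p\Bigr\|_2.$$
Each term on the right is at most $\sqrt{\mathrm{KL}(p^\theta\pi f^\theta\|p\pi\bar f)}$, by $\|\sqrt P-\sqrt Q\|_2^2\le\mathrm{KL}(P\|Q)$ and data processing. Squaring and averaging over $\theta$ gives $C_2\le4I_k$. Here $I_k$ is the conditional mutual information between $\theta$ and the observations of episode $k$.

**Summing over episodes.** We have shown that $R_j\le2/K+4H\sqrt{SA^LI_k}$. The chain rule gives $\sum_k\mathbb EI_k\le\log|\Theta|$. By the Cauchy–Schwarz and Jensen inequalities, the Bayesian regret is at most
$$1+2J+4HJ\sqrt{SA^LK\log|\Theta|}=\mathcal O\bigl(JH^{3/2}S\sqrt{A^{L+1}K\iota}\bigr).\qquad∎$$

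## Appendix C. The informed setting

For completeness, we prove the bound quoted in Section 5. It is a routine use of optimism (Jaksch et al., 2010; Efroni et al., 2021).

**Proposition 5.** *In informed MGs with deterministic returns, the total return of each episode suffices for expected regret $\tilde{\mathcal O}(H^2S\sqrt{ABK}+H^2SAB)$.*

*Proof.* Let $\phi^k\in\{0,1\}^{HSAB}$ indicate the tuples $(h,s,a,b)$ visited in episode $k$. Viewing the return function as a vector $r$, the observed total is $\langle\phi^k,r\rangle$.

Call a game *plausible* if it meets two conditions.

- Its return vector $\tilde r\in[0,1]^{HSAB}$ reproduces all past totals.
- Each transition law is within $\ell_1$ distance $c\sqrt{S\log(2HSABK)/\max\{n,1\}}$ of the empirical law, where $n$ is the visit count.

For a large constant $c$, the true game stays plausible with probability at least $1-1/K$. The failure event adds at most $H$ to the expected regret.

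In episode $k$, play the minimax policy $\mu^k$ of a plausible game with the largest value at $s_1^k$. While the true game is plausible, $V_1^*(s_1^k)$ is at most the value of $(\mu^k,\nu^k)$ in the chosen game. Replace first its transitions $\tilde{\mathbb P}$ and then its returns $\tilde r$ by the true ones. This bounds the regret of the episode by
$$\mathbb E_{\mu^k,\nu^k}\Bigl[H\sum_h\bigl\|(\tilde{\mathbb P}_h-\mathbb P_h)(\cdot\mid s_h,a_h,b_h)\bigr\|_1+\langle\phi^k,\tilde r-r\rangle\Bigr].$$
By the pigeonhole argument, the first terms sum to $\tilde{\mathcal O}(H^2S\sqrt{ABK})$. The second term is at most $H$, and it vanishes when $\phi^k$ lies in the span of $\phi^1,\dots,\phi^{k-1}$. It is therefore nonzero at most $HSAB$ times. ∎
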